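\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

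\begin{document}

\title{Consistency and collapse of Gaussian variational approximations\\ in log-Gaussian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the best Gaussian approximation to a consistent posterior can be inconsistent in a standard nonparametric model, and we locate the transition. A positive function $e^{\theta}$ on the $d$-dimensional torus is observed in white noise through a linear operator that smooths by exactly $\kappa>d/2$ derivatives, and $\theta$ has a fixed Mat\'ern-type prior with Cameron--Martin space $H^s$, $s>d/2$. The posterior of $e^\theta$ is consistent in $L^1$ at every continuous true parameter. Its Kullback--Leibler approximation by a Gaussian law for $\theta$, with unrestricted mean and covariance, is consistent if $\kappa<4s^2/d-s$. If $\kappa>4s^2/d-s$, it is inconsistent at every continuous true parameter: its draws $e^\theta$ collapse onto sets of vanishing volume. The smaller family of Gaussian laws with stationary covariance is consistent on both sides of the threshold. For Gaussian blur the collapse occurs for every $s>d/2$, although the posterior is consistent at prior-almost every parameter.
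\end{abstract}

\section{Introduction}

A variational approximation $\nu_n$ replaces a posterior $\mu_n$ by the member of a tractable family that is closest to it in Kullback--Leibler (KL) divergence. \citet{nguyen2026} ask when consistency of $\mu_n$ passes to $\nu_n$. They prove that it does, on any metric space, if $\KL(\nu_n\Vert\mu_n)$ stays bounded, and they verify this for Gaussian families in smooth models of fixed dimension. On function spaces the divergence may grow with $n$. It is then unclear whether a restriction on its growth reflects a real danger, particularly when the prior is Gaussian and the family contains every Gaussian measure.

The available theory for Gaussian families is largely reassuring. Their asymptotic accuracy is studied in fixed dimension by \citet{lu2017} and \citet{wang2019}, and in dimension $o(n^{1/2})$ by \citet{katsevich2024}. \citet{pinski2015} formulate the problem on function spaces. \citet{alquier2020} and \citet{zhang2020} give general contraction rates for the law of the data, and \citet{zu2024} treat nonlinear inverse problems under regularity and stability conditions of the kind developed in \citet{nickl2023}. \citet{ray2022} show that the divergence may grow, provided it is small compared with the exponent at which the posterior concentrates. The failures known to us involve factorised families \citep{wang2004,ghorbani2019,coker2022} or a latent variable for each observation \citep{westling2019}. Closest in spirit is \citet{turner2011}, who observe in small time series models that variational estimates are drawn towards parameters at which the bound is tight, and that a simpler family can be less biased.

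In this paper we study the recovery of a positive function $e^\theta$ from noisy linear measurements, with a Gaussian prior on $\theta$. Such priors, and Gaussian approximations of the resulting posteriors, are used in imaging \citep{junklewitz2016,knollmuller2019}. We work on the $d$-dimensional torus with white noise. The model is well specified, the observations are i.i.d., and the prior does not depend on $n$. If the prior has Cameron--Martin space $H^s$ and the operator smooths by exactly $\kappa$ derivatives, where $s,\kappa>d/2$, the outcome is decided by
\begin{equation}\label{eq:scales}
r_n=n^{s/(s+\kappa)},\qquad g_n=n^{d/(4s)},\qquad \kappa_*=\frac{4s^2}{d}-s .
\end{equation}
Note that $g_n/r_n\to0$ if $\kappa<\kappa_*$ and $r_n/g_n\to0$ if $\kappa>\kappa_*$. The posterior is consistent in $L^1$ in both cases. The optimal Gaussian approximation is consistent in the first case. In the second, its draws $e^\theta$ have the right total mass but tend to zero in measure, whatever the true parameter. Restricting the covariance to be stationary increases the order of the KL divergence and restores consistency. To our knowledge, neither the collapse nor its threshold has been identified before. We do not decide the case $\kappa=\kappa_*$ for the full Gaussian family.

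The following heuristic guides the proofs. The data determine $\int e^\theta$ to within $n^{-1/2}$, so the posterior lies near a curved hypersurface. A Gaussian law can stay near it only by shrinking the variances of about $g_n$ coordinates. The price of doing so at intensity $f=e^\theta$ behaves like $g_n\int f^{d/(2s)}$. This is concave in $f$, so it is lowered by gathering $f$ into spikes. Spikes too closely spaced for the data to resolve cost order $r_n$, and the optimiser chooses them when $r_n$ is the smaller scale.

Section~\ref{sec:main} states the results for the posterior (Theorem~\ref{thm:post}), the Gaussian family (Theorem~\ref{thm:main}, the main result) and the stationary family (Theorem~\ref{thm:stat}). Section~\ref{sec:energy} reduces Theorem~\ref{thm:main} to three deterministic estimates, Propositions~\ref{prop:lower}--\ref{prop:spike}. Section~\ref{sec:app} treats deconvolution and source identification, and shows that Doob's consistency theorem fails for Gaussian variational approximations. The remaining proofs are in Appendix~\ref{sec:proofs}.

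\medskip
\noindent\textbf{Notations.} Let $\T=\mathbb R^d/\mathbb Z^d$ and let $\X=C(\T)$ be the space of real continuous functions with the supremum norm. We write $\|\cdot\|_p$ for the $L^p(\T)$ norm and $|U|$ for the volume of $U\subseteq\T$. For $k\in\mathbb Z^d$, let $|k|=\max_j|k_j|$, let $\hat h_k$ be the $k$th Fourier coefficient of $h$, and put $\|h\|_{H^t}^2=\sum_k(1+|k|)^{2t}|\hat h_k|^2$. The projection onto trigonometric polynomials of degree at most $M$, that is, onto $|k|\le M$, is $P_M$. Functions are identified with multiplication operators and covariance kernels with integral operators, ordered by $\preceq$. A stationary covariance $\sum_kv_ke^{2\pi\mathrm ik\cdot(x-y)}$ is said to have spectrum $v$. Positive constants $c,C$ may change between occurrences and may depend on the model and the true parameter, but not on $n$.

\section{A threshold for the consistency of Gaussian approximations}\label{sec:main}

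\subsection{Setup}

The prior $\Pi$ is the centred Gaussian measure on $\X$ whose covariance $\Gamma_0$ is stationary with spectrum $\lambda_k\asymp(1+|k|)^{-2s}$, where $s>d/2$. This includes the periodic Mat\'ern field of smoothness $s-d/2$. Its Cameron--Martin norm is given by $\|h\|_\Pi^2=\sum_k|\hat h_k|^2/\lambda_k$.

Let $\kappa>d/2$ and let $K$ be a linear map from $H^{-\kappa}$ to a separable real Hilbert space $(\mathbb H,\|\cdot\|)$. Finite signed measures belong to $H^{-\kappa}$. We use the following conditions.
\begin{itemize}[leftmargin=1.3cm]
\item[(K1)] $c\,|\hat h_0|\le\|Kh\|\le C\|h\|_{H^{-\kappa}}$ for all $h$.
\item[(K2)] $\|Kh\|\ge c\|h\|_{H^{-\kappa}}$ for all $h$.
\item[(K3)] $K$ is injective on finite signed measures.
\end{itemize}
Condition (K1) is assumed throughout. It says that $K$ sees the total mass and smooths by at least $\kappa$ derivatives. Condition (K2) makes the order exact and implies (K3).

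Fix $\theta_0\in\X$ and put $f_0=e^{\theta_0}$. We observe $X_i=Kf_0+W_i$ for $i=1,\dots,n$, where the $W_i$ are independent Gaussian white noises on $\mathbb H$. Let $W=n^{-1/2}\sum_iW_i$. The field $\xi(x)=\langle W,K\delta_x\rangle$ has a continuous version by Lemma~\ref{lem:tail} below, and the posterior is
\[
\mu_n(\mathrm d\theta)=Z_n^{-1}e^{-L_n(e^\theta)}\,\Pi(\mathrm d\theta),\qquad
L_n(f)=\frac n2\|K(f-f_0)\|^2-\sqrt n\int\xi\,(f-f_0).
\]

Let $\G$ be the set of all Gaussian measures on $\X$. Let $\St\subset\G$ consist of those with stationary covariance and arbitrary mean. Thus $\St$ is the mean-field Gaussian family in the Fourier basis in which the sine and cosine of each frequency share a variance. For a family $\mathcal F$, put $m_n(\mathcal F)=\inf_{\nu\in\mathcal F}\KL(\nu\Vert\mu_n)$.

\begin{definition}
A \emph{variational sequence} in $\mathcal F$ is a sequence of data-dependent $\nu_n\in\mathcal F$ such that $\KL(\nu_n\Vert\mu_n)\le m_n(\mathcal F)+\epsilon_n$ with $\epsilon_n=\op(g_n)$. A sequence of data-dependent measures $\nu_n$ is \emph{consistent} at $\theta_0$ if $\nu_n(\|e^\theta-f_0\|_1>\varepsilon)\to0$ in probability for every $\varepsilon>0$.
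\end{definition}

Consistency is weak convergence to $\delta_{\theta_0}$, in probability, for the metric $\|e^\theta-e^{\theta'}\|_1$. Exact minimisers are variational sequences, as are the approximate minimisers with bounded error considered by \citet{nguyen2026}.

\subsection{Consistency of the posterior}

\begin{theorem}\label{thm:post}
Assume (K1) and (K2). For every $\theta_0\in\X$ and $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,
\[
\mu_n\bigl(\|e^\theta-f_0\|_1>\varepsilon\bigr)\le e^{-cr_n}.
\]
\end{theorem}

No relation between $s$ and $\kappa$ is needed. The proof combines a Gaussian sieve \citep{vaart2008} with a stability estimate, in the manner of \citet{knapik2018}. Its prior mass bound lets the low frequencies of $\theta$ depend nonlinearly on the high ones, which a Gaussian law cannot do.

\subsection{Consistency and collapse of the Gaussian family}

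\begin{theorem}\label{thm:main}
Assume (K1). Let $\theta_0\in\X$ and let $(\nu_n)$ be any variational sequence in $\G$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\kappa_*$ and (K2) holds, then $(\nu_n)$ is consistent at $\theta_0$.
\item If $\kappa>\kappa_*$, then, in probability,
\begin{equation}\label{eq:collapse}
\int_\T\min\bigl(\E_{\nu_n}e^{\theta(x)},1\bigr)\dd x\to0,\qquad
\E_{\nu_n}\Bigl|\,\|e^\theta-f_0\|_1-2\|f_0\|_1\Bigr|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

The limit $2\|f_0\|_1$ is the largest possible distance between two nonnegative functions of mass $\|f_0\|_1$. By Jensen's inequality, \eqref{eq:collapse} also makes the mean function of $\nu_n$ tend to $-\infty$ in measure. The theorem concerns near-global optima, and makes no claim about algorithms that stop far from them.

\subsection{A smaller family that remains consistent}

\begin{theorem}\label{thm:stat}
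Assume (K1), and assume either (K2), or (K3) together with $\kappa\ge\kappa_*$. Then, for every $\theta_0\in\X$, every variational sequence in $\St$ is consistent at $\theta_0$.
\end{theorem}

A stationary covariance cannot relax between spikes, and the price of Gaussianity then acts as a quadratic penalty on the intensity. Above the threshold, the consistent approximation is the worse of the two in KL divergence.

\begin{corollary}\label{cor:gap}
Assume (K1), (K2) and $\kappa>\kappa_*$, and let $\theta_0\in\X$. Then $m_n(\G)=\op(g_n)$ and, with probability tending to one,
\[
m_n(\G)\ge cr_n,\qquad cg_n\le m_n(\St)\le Cg_n .
\]
\end{corollary}

Hence no upper bound on the optimal KL divergence can be both necessary and sufficient for consistency, even within this one model.

\begin{remark}
Tempering does not prevent the collapse. If $L_n$ is replaced by $\eta L_n$ for a fixed $\eta>0$, only constants change in the proofs of Theorems~\ref{thm:post}--\ref{thm:stat}.
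\end{remark}

\section{A second-moment approach to the variational objective}\label{sec:energy}

\subsection{Reduction to a deterministic functional}

Positivity of $e^\theta$ makes the noise negligible on the scale $r_n$.

\begin{lemma}\label{lem:noise}
There are random variables $0\le\Xi_n=\op(r_n)$ such that, for all nonnegative $f\in\X$,
\[
\frac n4\|K(f-f_0)\|^2-\Xi_n\le L_n(f)\le n\|K(f-f_0)\|^2+\Xi_n .
\]
In particular, $\log Z_n\le\Xi_n$.
\end{lemma}

For $\nu=\mathrm N(u,\Gamma)\in\G$, define the mean intensity and the variance term
\[
a(x)=\E_\nu e^{\theta(x)}=e^{u(x)+\Gamma(x,x)/2},\qquad V(\nu)=\E_\nu\|K(e^\theta-a)\|^2 .
\]
The expectations are finite by Fernique's theorem, and
\begin{equation}\label{eq:objective}
\KL(\nu\Vert\mu_n)-\log Z_n=\KL(\nu\Vert\Pi)+L_n(a)+\frac n2V(\nu).
\end{equation}
By Lemma~\ref{lem:noise}, the right-hand side lies between $F_n(\nu)/4-\Xi_n$ and $F_n(\nu)+\Xi_n$, where
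\[
F_n(\nu)=\KL(\nu\Vert\Pi)+n\|K(a-f_0)\|^2+nV(\nu).
\]
Therefore, for $\mathcal F\subseteq\G$ and any variational sequence in $\mathcal F$,
\begin{equation}\label{eq:reduction}
m_n(\mathcal F)\le\inf_{\mathcal F}F_n+2\Xi_n,\qquad F_n(\nu_n)\le4\inf_{\mathcal F}F_n+8\Xi_n+4\epsilon_n .
\end{equation}

The kernel $q(x,y)=\langle K\delta_x,K\delta_y\rangle$ is continuous, and $q-c$ is positive semidefinite for some $c>0$ by (K1). The covariance of $e^\theta$ under $\nu$ is $a(x)a(y)(e^{\Gamma(x,y)}-1)$. Hence $V=V_1+V_2$, where, with $h\sim\mathrm N(0,\Gamma)$,
\[
V_1(\nu)=\E\|K(ah)\|^2,\qquad V_2(\nu)=\iint q(x,y)a(x)a(y)\bigl\{e^{\Gamma(x,y)}-1-\Gamma(x,y)\bigr\}\dd x\dd y .
\]
Put $Q(\nu)=\iint a(x)a(y)\Gamma(x,y)^2\dd x\dd y$. Then
\begin{equation}\label{eq:VQ}
V_2(\nu)\ge cQ(\nu)\quad\text{for all }\nu\in\G,\qquad V_2(\nu)\le CQ(\nu)\quad\text{if }\Gamma\preceq\Gamma_0 .
\end{equation}
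The first bound follows by expanding the exponential, since pointwise products of positive semidefinite kernels are positive semidefinite (Schur's theorem). The second holds because $q$ and $\Gamma$ are then uniformly bounded.

\subsection{Lower and upper bounds}

Every Gaussian measure that has not collapsed pays order $g_n$.

\begin{proposition}\label{prop:lower}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $F_n(\nu)\ge c_\varepsilon g_n$ for all $n$ and all $\nu\in\G$ whose mean intensity satisfies $|\{a\ge\varepsilon\}|\ge\varepsilon$.
\end{proposition}

A stationary covariance attains this order up to a term $o(r_n)$. Above the threshold, a spiked mean with a covariance adapted to the spikes does strictly better.

\begin{proposition}\label{prop:stat}
We have $\inf_\St F_n\le Cg_n+o(r_n)$.
\end{proposition}

\begin{proposition}\label{prop:spike}
If $\kappa>\kappa_*$, then $\inf_\G F_n=o(g_n)$.
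\end{proposition}

\subsection{Derivation of the threshold}

We use the device of \citet{ray2022}, in the form given by \citet[Lemma~1]{nguyen2026}: for probability measures $\mu,\nu$, a measurable set $A$ and $t>0$,
\begin{equation}\label{eq:RS}
\nu(A)\le t^{-1}\bigl\{\KL(\nu\Vert\mu)+e^t\mu(A)\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Here $g_n=o(r_n)$, so \eqref{eq:reduction} and Proposition~\ref{prop:stat} give $\KL(\nu_n\Vert\mu_n)=\op(r_n)$. Apply \eqref{eq:RS} with $A=\{\|e^\theta-f_0\|_1>\varepsilon\}$ and $t=cr_n$, where $c$ is from Theorem~\ref{thm:post}. This argument applies equally to variational sequences in $\St$.

(ii) Here $r_n=o(g_n)$, so \eqref{eq:reduction} and Proposition~\ref{prop:spike} give $F_n(\nu_n)=\op(g_n)$. Let $a_n$ be the mean intensity of $\nu_n$. By Proposition~\ref{prop:lower}, for each $\varepsilon$ we have $|\{a_n\ge\varepsilon\}|<\varepsilon$ with probability tending to one. This proves the first limit. For the second, write
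\[
\|e^\theta-f_0\|_1-2\|f_0\|_1=\int(e^\theta-f_0)-2\int\min(e^\theta,f_0).
\]
By (K1), the first term has second moment at most $CF_n(\nu_n)/n=\op(1)$ under $\nu_n$. By Jensen's inequality, $\E_{\nu_n}\int\min(e^\theta,f_0)\le\int\min(a_n,f_0)=\op(1)$.
\end{proof}

The proof also gives $\E_{\nu_n}\|K(e^\theta-f_0)\|^2=\op(g_n/n)$ in case (ii). The collapse is thus compatible with contraction of the law of the data at a polynomial rate.

\section{Application to deconvolution and source identification}\label{sec:app}

\begin{example}
Let $K$ be convolution with a kernel whose Fourier coefficients have modulus of order $(1+|k|)^{-\kappa}$, and let $\mathbb H=L^2(\T)$. Then (K1) and (K2) hold. For the periodic Ornstein--Uhlenbeck prior, $d=s=1$ and $\kappa_*=3$. The Gaussian approximation is consistent after one blur by a Laplace kernel ($\kappa=2$), and collapses after two ($\kappa=4$).
\end{example}

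\begin{example}
Let $d\le3$ and let $Kf=w$ solve $w-\nabla\cdot(\sigma\nabla w)=f$ on $\T$, where $\sigma$ is known, smooth and positive. Elliptic regularity makes $K$ an isomorphism from $H^{-2}$ to $L^2$, so (K1) and (K2) hold with $\kappa=2$. Put $s_d=\{d+(d^2+32d)^{1/2}\}/8$. The Gaussian approximation recovers the source if $s>s_d$ and collapses if $d/2<s<s_d$.
\end{example}

For an infinitely smoothing operator, no choice of $s$ avoids the collapse. The next result covers Gaussian blur, that is, recovery of the initial condition of the heat equation.

\begin{theorem}\label{thm:doob}
Let $K$ be convolution with a real $C^\infty$ kernel none of whose Fourier coefficients vanishes, let $\mathbb H=L^2(\T)$, and let $s>d/2$.
\begin{enumerate}[label=(\roman*)]
\item For $\Pi$-almost every $\theta_0$, almost surely, $\mu_n$ converges weakly to $\delta_{\theta_0}$ for the supremum norm.
\item For every $\theta_0\in\X$, every variational sequence in $\G$ satisfies \eqref{eq:collapse}.
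\item For every $\theta_0\in\X$, every variational sequence in $\St$ is consistent at $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify each observation with its coordinates in an orthonormal basis. The sample and parameter spaces are then Polish, and the law of $X_1$ is a measurable, injective function of $\theta_0$. Doob's theorem \citep[Thm.~2.4]{miller2018} gives (i). Condition (K3) holds, and (K1) holds for every $\kappa>d/2$. Choose $\kappa>\kappa_*$ and apply Theorems~\ref{thm:main}(ii) and~\ref{thm:stat}.
\end{proof}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

Put $J=n^{1/(2s+2\kappa)}$ and $R=n^{1/(4s)}$. Then
\[
r_n=J^{2s}=nJ^{-2\kappa},\qquad g_n=R^d,\qquad R^{2s}=\sqrt n,\qquad J^d\log n=o(r_n).
\]
By (K1),
\begin{equation}\label{eq:split}
n\|Kh\|^2\le Cn\|P_Jh\|_2^2+Cr_n\|h\|_2^2 .
\end{equation}

We recall some standard facts about Gaussian measures \citep{bogachev1998}. First,
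\[
\KL\{\mathrm N(u,\Gamma)\Vert\Pi\}=\tfrac12\|u\|_\Pi^2+\KL\{\mathrm N(0,\Gamma)\Vert\Pi\}.
\]
If $\Gamma$ is stationary with spectrum $v$, the last term is $\mathcal E(v)=\frac12\sum_k\psi(v_k/\lambda_k)$, where $\psi(t)=t-1-\log t$. Second, the Cameron--Martin formula and the Cauchy--Schwarz inequality give, for every Borel set $A$,
\begin{equation}\label{eq:shift}
\Pi(u+A)\ge e^{-\|u\|_\Pi^2}\,\Pi(A)^2 .
\end{equation}
Third, if $\Pi(A)=\Phi(z)$, with $\Phi$ the standard normal distribution function, then $A+\{\|u\|_\Pi\le t\}$ has probability at least $\Phi(z+t)$ \citep{borell1975}.

We also use the Bramble--Hilbert lemma, including its fractional version \citep{dupont1980}. With the Sobolev embedding, it bounds the squared uniform error of polynomial approximation on a cube of side $\ell$ by $C\ell^{2s-d}$ times the squared $H^s$ seminorm on that cube. Summing over non-overlapping cubes $\Delta\subseteq[0,1]^d$ of side $\ell$ gives
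\begin{equation}\label{eq:BH}
\ell^d\sum_\Delta\ \inf_{\deg p<s}\ \sup_\Delta|u-p|^2\le C\ell^{2s}\|u\|_\Pi^2 ,
\end{equation}
where the infimum is over algebraic polynomials.

\begin{lemma}\label{lem:tail}
Let $\zeta$ be a centred Gaussian element of $L^2(\T)$ with $\var\int\zeta h\le C\|h\|_{H^{-t}}^2$ for all $h$, and let $0<\gamma<t-d/2$. Then $\zeta$ has a continuous version and $\E\|\zeta-P_M\zeta\|_\infty\le C_\gamma M^{-\gamma}$ for $M\ge1$.
\end{lemma}

\begin{proof}
The block $(P_{2N}-P_N)\zeta$ has pointwise variance at most $CN^{d-2t}$. Nikolskii's inequality states that $\|h\|_\infty\le C_jN^{d/j}\|h\|_j$ for trigonometric polynomials of degree at most $2N$. So the expected supremum of the block is at most $C_jN^{d/j+d/2-t}$. Take $j$ large and sum over $N=M,2M,4M,\dots$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $M=n^{1/(2\kappa+d)}$ and let $G$ be the orthogonal projection of $\mathbb H$ onto the range of $KP_M$. Write $\xi(x)=\langle GW,K\delta_x\rangle+\xi'(x)$. Then $P_M\xi'=0$ and $\var\int\xi'h\le\|Kh\|^2$. By Lemma~\ref{lem:tail}, $\omega=\|\xi'\|_\infty=\Op(M^{-\gamma})$ for every $\gamma<\kappa-d/2$. Also $\|GW\|^2=\Op(M^d)$.

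For $h=f-f_0$ with $f\ge0$, (K1) gives $\|h\|_1\le\hat h_0+2\|f_0\|_1\le C(\|Kh\|+1)$. Hence
\[
\sqrt n\,\Bigl|\int\xi h\Bigr|\le\sqrt n\,\|GW\|\,\|Kh\|+C\sqrt n\,\omega(\|Kh\|+1)\le\frac n4\|Kh\|^2+\Xi_n,
\]
where $\Xi_n=C(\|GW\|^2+\omega^2+\sqrt n\,\omega)$. Since $\sqrt n=M^{\kappa+d/2}$, we have $\Xi_n=\Op(n^\beta)$ for every $\beta>d/(2\kappa+d)$. Finally, $d/(2\kappa+d)<s/(\kappa+s)$ because $s>d/2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For large $n$ there are positive trigonometric polynomials $f_n$ of degree at most $2J$ with $P_Jf_n=P_Jf_0$, $\|f_n-f_0\|_\infty\to0$ and $\|\log f_n\|_\Pi^2=o(r_n)$.
\end{lemma}

\begin{proof}
Let $\chi$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $f_n(x)=\int_{\mathbb R^d}\chi(y)f_0(x-y/J)\dd y$. The Fourier properties are immediate, and $f_n\to f_0$ uniformly. For a multi-index $\alpha$ of order $j\ge1$,
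\[
\partial^\alpha f_n(x)=J^{j}\int\partial^\alpha\chi(y)\{f_0(x-y/J)-f_0(x)\}\dd y=o(J^{j})
\]
uniformly in $x$. As $f_n$ is bounded away from zero, the chain rule gives the same estimate for $\partial^\alpha\log f_n$. Thus $\|\log f_n\|_{H^j}=o(J^j)$ for an integer $j>s$. Interpolation with $\|\log f_n\|_2=O(1)$ gives $\|\log f_n\|_{H^s}=o(J^s)$.
\end{proof}

The next lemma cancels the effect of a small perturbation on the low frequencies of the intensity. Let $\Lambda_N$ be the norm of $P_N$ on $\X$, so that $1\le\Lambda_N\le C(\log N)^d$ for $N\ge2$.

\begin{lemma}\label{lem:correct}
If $\zeta\in\X$ and $9\Lambda_N^2\|\zeta\|_\infty\le1$, there is a trigonometric polynomial $p$ of degree at most $N$ with
\[
P_Ne^{p+\zeta}=1,\qquad\|p\|_\infty\le2\Lambda_N\|\zeta\|_\infty,\qquad\|p\|_\Pi\le CN^s\Lambda_N\|\zeta\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $z=\|\zeta\|_\infty$. If $\|p\|_\infty\le2\Lambda_Nz$, then $|p+\zeta|\le3\Lambda_Nz\le1$, so $|e^{p+\zeta}-1-p|\le z+9\Lambda_N^2z^2\le2z$. Hence $p\mapsto-P_N(e^{p+\zeta}-1-p)$ maps this ball of the range of $P_N$ continuously into itself. Brouwer's theorem gives a fixed point, which satisfies $P_Ne^{p+\zeta}=1$. Finally, $\|p\|_\Pi\le CN^s\|p\|_2$.
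\end{proof}

The following stability estimate needs no bound on $\|\theta\|_\infty$.

\begin{lemma}\label{lem:stab}
For every $\varepsilon>0$ there are $\delta>0$ and $M_0$ with the following property. If $M\ge M_0$ and $\theta=u+w\in\X$ satisfy
\[
\|u\|_\Pi\le\delta M^s,\qquad\|w\|_\infty\le\delta,\qquad\|P_M(e^\theta-f_0)\|_2\le\delta,
\]
then $\|e^\theta-f_0\|_1\le\varepsilon$.
\end{lemma}

\begin{proof}
Consider a sequence of such $\theta$ along which $M\to\infty$ and $\delta\to0$. We must show that $\|e^\theta-f_0\|_1\to0$. Since $\int e^\theta\to\int f_0$, Scheff\'e's lemma reduces this to $\theta\to\theta_0$ in measure.

\emph{Step 1.} For regular partitions of $\T$ into cubes $\Delta$ of side $\ell$ with $M\ell\to\infty$, we claim that
\begin{equation}\label{eq:cells}
\sum_\Delta\Bigl|\int_\Delta(e^\theta-f_0)\Bigr|\to0 .
\end{equation}
Let $\phi$ be the product Fej\'er kernel of degree $\lfloor M\rfloor$ and put $\bar f=\phi*e^\theta$. Then $\|\bar f-f_0\|_2\le\delta+\|\phi*f_0-f_0\|_2\to0$. Fix $t>0$. The probability density $\phi$ has mass at most $C/t$ at distance more than $t/M$ from the origin. A shorter displacement that changes cube must end in the set $U$ of points within $t/M$ of a cube boundary. Therefore
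\[
\sum_\Delta\Bigl|\int_\Delta(e^\theta-\bar f)\Bigr|\le\frac Ct\int e^\theta+2\int_U\bar f .
\]
The last term tends to zero because $|U|\to0$ and $\|\bar f\|_2$ is bounded. Letting $t\to\infty$ proves \eqref{eq:cells}.

\emph{Step 2.} For every $\eta>0$ there is an integer $j$ such that any polynomial $p$ of degree less than $s$ on $[0,1]^d$ with
\[
\sum_{\Delta'}\Bigl|\int_{\Delta'}(e^p-1)\Bigr|\le\frac1j
\]
satisfies $\sup|p|\le\eta$. Here the sum is over the $j^d$ subcubes of side $1/j$. Otherwise there are such polynomials $p_j$ with $\sup|p_j|>\eta$ and $e^{p_j}\mathrm dx\to\mathrm dx$ weakly. Along a subsequence, $\bar p_j=p_j/\sup|p_j|$ converges uniformly to a polynomial $\bar p\ne0$, so $\int(e^{p_j}-1)\bar p_j\to0$. But $t\mapsto(e^{ty}-1)y$ is nondecreasing for each real $y$, so
\[
\int(e^{p_j}-1)\bar p_j\ge\int(e^{\eta\bar p_j}-1)\bar p_j\to\int(e^{\eta\bar p}-1)\bar p>0,
\]
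a contradiction.

\emph{Step 3.} Fix $\eta$ and the corresponding $j$. Choose $\ell\to0$ with $1/\ell$ an integer, $M\ell\to\infty$ and $\delta(M\ell)^s\to0$. Apply \eqref{eq:BH} at side $\ell$, \eqref{eq:cells} at side $\ell/j$, and Markov's inequality. All but a vanishing fraction of the cubes $\Delta$ of side $\ell$ then satisfy, uniformly,
\[
\sup_\Delta|\theta-p_\Delta|=o(1),\qquad\sum_{\Delta'\subseteq\Delta}\Bigl|\int_{\Delta'}(e^\theta-f_0)\Bigr|=o(\ell^d),
\]
for some polynomial $p_\Delta$ of degree less than $s$. On such a cube, with centre $x_\Delta$, we have $e^{p_\Delta}=\{1+o(1)\}e^\theta$ and $f_0=\{1+o(1)\}f_0(x_\Delta)$. After rescaling, Step~2 eventually applies to $p_\Delta-\theta_0(x_\Delta)$. It gives $\sup_\Delta|\theta-\theta_0|\le\eta+o(1)$. As $\eta$ is arbitrary, $\theta\to\theta_0$ in measure.
\end{proof}

\subsection{The posterior}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
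We first show that
\begin{equation}\label{eq:evidence}
\log Z_n=\op(r_n).
\end{equation}
The upper bound is in Lemma~\ref{lem:noise}. For the lower bound, put $N=\lceil3J\rceil$, fix $0<\gamma<s-d/2$, and let
\[
A_n=\bigl\{h\in\X:\ \|h\|_\infty\le N^{-\gamma/2},\ \|P_N(e^h-1)\|_2\le3/n\bigr\}.
\]
Let $h\sim\Pi$. The fields $P_Nh$ and $\zeta=h-P_Nh$ are independent, and $\|\zeta\|_\infty\le CN^{-\gamma}$ with probability at least $1/2$ by Lemma~\ref{lem:tail}. Fix such a $\zeta$ and take $p$ from Lemma~\ref{lem:correct}. Then $\|p\|_\Pi^2=o(r_n)$ uniformly in $\zeta$, and for large $n$ the inequality $\|P_Nh-p\|_\infty\le1/n$ implies $h\in A_n$.

Requiring each of the $O(N^d)$ real Fourier coefficients to have modulus at most $c/(nN^d)$ shows that $\Pi(\|P_Nh\|_\infty\le1/n)\ge\exp(-CN^d\log n)$. By \eqref{eq:shift} and Fubini's theorem, $\Pi(A_n)\ge e^{-o(r_n)}$. A second use of \eqref{eq:shift}, with Lemma~\ref{lem:smooth}, gives $\Pi(\log f_n+A_n)\ge e^{-o(r_n)}$.

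If $\theta=\log f_n+h$ with $h\in A_n$, then $\|e^\theta-f_0\|_2=o(1)$ uniformly, and
\[
P_J(e^\theta-f_0)=P_J\{f_n(e^h-1)\}=P_J\{f_nP_N(e^h-1)\}
\]
has $L^2$ norm at most $C/n$. By \eqref{eq:split} and Lemma~\ref{lem:noise}, $L_n(e^\theta)\le o(r_n)+\Xi_n$ on this set. This proves \eqref{eq:evidence}.

Now fix $\varepsilon$, take $\delta$ from Lemma~\ref{lem:stab}, and let $\Theta_n=\{u+w:\|u\|_\Pi\le\delta J^s,\ \|w\|_\infty\le\delta\}$. As $\Pi(\|w\|_\infty\le\delta)>0$, Borell's inequality gives $\Pi(\Theta_n^c)\le e^{-\delta^2r_n/4}$ for large $n$. If $\theta\in\Theta_n$ and $\|e^\theta-f_0\|_1>\varepsilon$, then Lemma~\ref{lem:stab} and (K2) give
\[
n\|K(e^\theta-f_0)\|^2\ge cr_n\|P_J(e^\theta-f_0)\|_2^2\ge c\delta^2r_n .
\]
By Lemma~\ref{lem:noise},
\[
\mu_n\bigl(\|e^\theta-f_0\|_1>\varepsilon\bigr)\le Z_n^{-1}e^{\Xi_n}\bigl(e^{-\delta^2r_n/4}+e^{-c\delta^2r_n/4}\bigr),
\]
and \eqref{eq:evidence} completes the proof.
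\end{proof}

\subsection{The deterministic estimates}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $U=\{a\ge\varepsilon\}$ and let $\rho\ge g_n$ be the rank of $P_R$. The operator $\one_UP_R\one_U$ has rank at most $\rho$, eigenvalues in $[0,1]$, and trace $|U|\rho\ge\varepsilon\rho$. So at least $\varepsilon\rho/2$ of its eigenvalues are at least $\varepsilon/2$. Since $\Gamma_0\succeq cn^{-1/2}P_R$, the operator $\one_U\Gamma_0\one_U$ has at least $\varepsilon\rho/2$ eigenvalues $\beta_j\ge c\varepsilon n^{-1/2}$. Let $\phi_j$ be corresponding orthonormal eigenfunctions. They vanish outside $U$.

Under $\Pi$, the variables $\int\theta\phi_j$ are independent with laws $\mathrm N(0,\beta_j)$. Write their variances under $\nu$ as $t_j\beta_j$. Data processing, and superadditivity of the KL divergence relative to a product measure, give $\KL(\nu\Vert\Pi)\ge\frac12\sum_j\psi(t_j)$. In terms of the Hilbert--Schmidt norm,
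\[
nQ(\nu)\ge n\varepsilon^2\|\one_U\Gamma\one_U\|_{\mathrm{HS}}^2\ge n\varepsilon^2\sum_jt_j^2\beta_j^2\ge c\varepsilon^4\sum_jt_j^2 .
\]
By \eqref{eq:VQ}, $F_n(\nu)\ge\sum_j\{\psi(t_j)/2+c\varepsilon^4t_j^2\}$. Each summand is at least $\min\{\psi(1/2)/2,\,c\varepsilon^4/4\}$, and there are at least $\varepsilon g_n/2$ of them.
\end{proof}

The next construction serves both Proposition~\ref{prop:stat} and Theorem~\ref{thm:stat}. Given a spectrum $v$ with $\mathcal E(v)<\infty$, put
\[
v_k'=\min(v_k,\lambda_k,1/n)\quad(|k|\le3J),\qquad v_k'=\min(v_k,\lambda_k)\quad(|k|>3J).
\]
Let $\nu'\in\St$ have spectrum $v'$ and mean $\log f_n-\frac12\sum_kv_k'$. Its mean intensity is $f_n$.

\begin{lemma}\label{lem:compete}
Uniformly in $v$,
\[
\KL(\nu'\Vert\Pi)\le\mathcal E(v)+o(r_n),\qquad n\|K(f_n-f_0)\|^2+nV_1(\nu')=o(r_n).
\]
\end{lemma}

\begin{proof}
We have $\psi\{\min(t,1)\}\le\psi(t)$. If $v_k'=1/n$, then $\psi(v_k'/\lambda_k)\le\log(n\lambda_k)\le C\log n$. Thus $\mathcal E(v')\le\mathcal E(v)+CJ^d\log n$. Also $\sum_kv_k'\le CJ^{d-2s}\to0$, so the mean contributes $o(r_n)$ by Lemma~\ref{lem:smooth}. That lemma and \eqref{eq:split} give $n\|K(f_n-f_0)\|^2=o(r_n)$. Finally, $P_J(f_nh)=P_J(f_nP_{3J}h)$ for every $h$, so \eqref{eq:split} gives $nV_1(\nu')\le CJ^d+Cr_n\sum_kv_k'=o(r_n)$.
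\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Take $v_k=\min(\lambda_k,n^{-1/2})$. The $i$th largest eigenvalue of $\Gamma_0$ is at most $Ci^{-2s/d}$, and comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{i\ge1}\log(1+ti^{-2s/d})\le Ct^{d/(2s)}\qquad(t>0).
\end{equation}
Both $\psi(v_k/\lambda_k)$ and $nv_k^2$ are at most $2\log(1+\sqrt n\lambda_k)$, so $\mathcal E(v)+n\sum_kv_k^2\le Cg_n$. By \eqref{eq:VQ} and Parseval's identity, $V_2(\nu')\le C\sum_kv_k^2$. Lemma~\ref{lem:compete} now gives $F_n(\nu')\le Cg_n+o(r_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Fix $\delta\in(0,1/2)$. Constants $C$ do not depend on $\delta$, whereas $C_\delta$ and $o(\cdot)$ terms may. We construct $\nu\in\G$ with
\begin{equation}\label{eq:goal}
F_n(\nu)\le C\bigl(\delta^{d/(2s)}+\delta^{1-d/(2s)}\bigr)g_n+o(g_n).
\end{equation}
Both exponents are positive, so this suffices. Recall that $r_n=o(g_n)$, and hence $J\le R^{d/(2s)}$.

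\emph{Step 1: the spikes.} Take a continuous probability density $b_0\le2/\delta$ on $\T$ supported in the cube $U_0=[0,\delta^{1/d}]^d$. A Fej\'er mean of $\delta/2+(1-\delta/2)b_0$ of large enough degree is a trigonometric polynomial $b$ with
\[
\int b=1,\qquad\delta/2\le b\le\delta+2\delta^{-1}\one_{U_0}.
\]
Let $M=\lceil4J\rceil$ and $a_*(x)=f_n(x)b(Mx)$. The frequencies of $b(M\cdot)$ lie in $M\mathbb Z^d$, so
\[
P_Ja_*=P_Jf_0,\qquad\|\log a_*\|_\Pi^2\le C_\delta r_n,\qquad a_*\le C(\delta+\delta^{-1}\one_U).
\]
Here $U=\{x\in\T:Mx\in U_0\}$ is a union of $M^d$ cubes of total volume $\delta$. Put $N=\lfloor R/(\log n)^2\rfloor$. For large $n$, the degree of $a_*$ is at most $N-J$, and therefore
\begin{equation}\label{eq:alias}
P_J(a_*h)=P_J(a_*P_Nh)\qquad\text{for all }h\in L^2(\T).
\end{equation}

\emph{Step 2: the covariance.} Define
\[
A=\sqrt n\,a_*+nP_N,\quad S=\Gamma_0^{1/2}A\Gamma_0^{1/2},\quad\Gamma=\Gamma_0^{1/2}(I+S)^{-1}\Gamma_0^{1/2},\quad D=\log\det(I+S).
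\]
The operator $S$ is of trace class, and $\mathrm N(0,\Gamma)$ has density $\exp\{(D-\int\theta A\theta)/2\}$ with respect to $\Pi$. In particular it is a Gaussian measure on $\X$. Put $T=n^{1/4}a_*^{1/2}\Gamma_0^{1/2}(I+S)^{-1/2}$. Then $TT^*=\sqrt n\,a_*^{1/2}\Gamma a_*^{1/2}$ and $T^*T\preceq S(I+S)^{-1}\preceq I$, so $\|TT^*\|_{\mathrm{HS}}^2\le\tr\{S(I+S)^{-1}\}\le D$. Thus
\begin{equation}\label{eq:byD}
\KL\{\mathrm N(0,\Gamma)\Vert\Pi\}\le D/2,\qquad n\iint a_*(x)a_*(y)\Gamma(x,y)^2\dd x\dd y\le D .
\end{equation}
Since $A\succeq nP_N$, the covariance $\Gamma$ is dominated by a stationary one whose spectrum is at most $\lambda_k$ for all $k$ and at most $1/n$ for $|k|\le N$. As $N^{2s}\le n$,
\begin{equation}\label{eq:small}
\|\Gamma\|_{\mathrm{op}}\le CN^{-2s},\qquad\sup_x\Gamma(x,x)\le CN^{d-2s},\qquad\tr(P_N\Gamma)\le CN^d/n .
\end{equation}

\emph{Step 3: the determinant.} Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Gamma_0^{1/2}\one_U\Gamma_0^{1/2}$. We bound them by piecewise polynomial approximation, following \citet{birman1967}. For an integer $j\ge1$, divide $U$ into $(Mj)^d$ cubes of side $\ell=\delta^{1/d}/(Mj)$. The functions $h$ that are orthogonal on each cube to all polynomials of degree less than $s$ form a subspace of codimension at most $C(Mj)^d$. On this subspace, \eqref{eq:BH} gives $\int_Uh^2\le C\ell^{2s}\|h\|_\Pi^2$. By the min--max principle,
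\[
\beta_i\le C(\delta/i)^{2s/d}\quad\text{for }i>CM^d,
\]
while $\beta_i\le C$ for all $i$. The map $S\mapsto\log\det(I+S)$ is monotone and subadditive on positive trace-class operators. Using $A\preceq C\delta\sqrt n\,I+C\delta^{-1}\sqrt n\,\one_U+nP_N$ and \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:D}
\begin{split}
D&\le C(\delta\sqrt n)^{d/(2s)}+C\delta(\sqrt n/\delta)^{d/(2s)}+C_\delta(M^d+N^d)\log n\\
&=C\bigl(\delta^{d/(2s)}+\delta^{1-d/(2s)}\bigr)g_n+o(g_n).
\end{split}
\end{equation}

\emph{Step 4: the mean.} By \eqref{eq:small}, Lemma~\ref{lem:correct} applies to $\zeta(x)=\Gamma(x,x)/2$ for large $n$. Let $p$ be the resulting polynomial, and take $\nu=\mathrm N(\log a_*+p,\Gamma)$. Its mean intensity is $a=a_*e^{p+\zeta}$. For large $n$,
\[
a\le2a_*,\qquad\|a-a_*\|_\infty\le C_\delta\Lambda_NN^{d-2s},\qquad\|p\|_\Pi^2\le C\Lambda_N^2N^{2d-2s}=o(g_n),
\]
where the last step uses $2d-2s<d$. By \eqref{eq:VQ} and \eqref{eq:byD},
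\[
\KL(\nu\Vert\Pi)+nV_2(\nu)\le CD+o(g_n).
\]
By \eqref{eq:alias}, $P_Ja=P_Ja_*=P_Jf_0$. So \eqref{eq:split} gives $n\|K(a-f_0)\|^2\le C_\delta r_n=o(g_n)$.

It remains to bound $V_1$. Let $h\sim\mathrm N(0,\Gamma)$. By \eqref{eq:split}, \eqref{eq:alias} and \eqref{eq:small},
\[
n\,\E\|K(a_*h)\|^2\le C_\delta(N^d+r_n)=o(g_n).
\]
Since $\kappa>d/2$, the operator $K:L^2\to\mathbb H$ is Hilbert--Schmidt. Using $n=R^{4s}$,
\[
n\,\E\|K\{(a-a_*)h\}\|^2\le n\|K\|_{\mathrm{HS}}^2\|a-a_*\|_\infty^2\|\Gamma\|_{\mathrm{op}}\le C_\delta R^{2d-2s}(\log n)^C=o(g_n).
\]
Hence $nV_1(\nu)=o(g_n)$, and \eqref{eq:goal} follows from \eqref{eq:D}.
\end{proof}

\subsection{The stationary family}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
The case $\kappa<\kappa_*$ was covered in the proof of Theorem~\ref{thm:main}(i). Assume now (K3) and $\kappa\ge\kappa_*$, so that $r_n\le g_n$.

For a spectrum $v$ with covariance $\Gamma_v(x-y)$, put $\Psi_v=e^{\Gamma_v}-1-\Gamma_v$ and
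\[
B_v(h,h')=\iint q(x,y)\Psi_v(x-y)h(x)h'(y)\dd x\dd y .
\]
Then $V_2=B_v(a,a)$ for a member of $\St$ with spectrum $v$ and mean intensity $a$. The Fourier coefficients of $\Psi_v$ are $\sum_{j\ge2}v^{*j}/j!$, where $v^{*j}$ is the $j$-fold convolution. They are nonnegative and nondecreasing in $v$. By Schur's theorem, $B_v(h,h)$ is nondecreasing in $v$ and
\begin{equation}\label{eq:Blower}
B_v(h,h)\ge c\sum_l(v*v)_l\,|\hat h_l|^2 .
\end{equation}

\emph{Step 1: first bounds.} Let $\nu_n$ have mean $u$, spectrum $v$ and mean intensity $a$. By \eqref{eq:reduction} and Proposition~\ref{prop:stat}, we may work on an event of probability tending to one on which $F_n(\nu_n)\le Cg_n$. On it,
\[
\|u\|_\Pi^2+\mathcal E(v)\le Cg_n,\qquad\|K(a-f_0)\|^2\le Cg_n/n\to0 .
\]
By (K1), $\int a\to\int f_0$. Any weak limit point of the measures $a\dd x$ has the same image under $K$ as $f_0$, and so equals $f_0\dd x$ by (K3). Hence $\int\varphi\,(a-f_0)\to0$ uniformly over $\varphi$ in any fixed compact subset of $\X$.

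The term $l=0$ of \eqref{eq:Blower} gives $n\sum_kv_k^2\le Cg_n$. Use the Cauchy--Schwarz inequality for $|k|\le R$, and $t\le2\psi(t)+2$ for $|k|>R$, to obtain
\begin{equation}\label{eq:totalvar}
\sum_kv_k\le CR^dn^{-1/2}+CR^{-2s}\mathcal E(v)+2\sum_{|k|>R}\lambda_k\le CR^{d-2s}\to0 .
\end{equation}

\emph{Step 2: comparison.} Let $v'$ and $\nu'$ be as in Lemma~\ref{lem:compete}. Since $v'\le v$, the objective \eqref{eq:objective} at $\nu_n$ is at least $\mathcal E(v)+\frac n2B_{v'}(a,a)-\Xi_n$. At $\nu'$ it is at most $\mathcal E(v)+\frac n2B_{v'}(f_n,f_n)+\op(g_n)$. Near-optimality of $\nu_n$ gives
\[
nB_{v'}(a-f_n,a-f_n)+2nB_{v'}(f_n,a-f_n)\le\op(g_n).
\]
We have $nB_{v'}(f_n,a-f_n)=g_n\int\varphi_n\,(a-f_n)$, where
\[
\varphi_n(y)=\frac n{g_n}\int q(y+z,y)f_n(y+z)\Psi_{v'}(z)\dd z .
\]
As $v'\le\lambda$, we have $\|\Psi_{v'}\|_1\le C\sum_k(v_k')^2\le Cg_n/n$. The kernel $q$ is uniformly continuous and $f_n\to f_0$ uniformly, so the $\varphi_n$ lie in a fixed bounded, equicontinuous set. By Step~1, $\int\varphi_n\,(a-f_n)\to0$. Thus
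\begin{equation}\label{eq:Bsmall}
nB_{v'}(a-f_n,a-f_n)=\op(g_n).
\end{equation}

\emph{Step 3: conclusion.} Since $\mathcal E(v')\le Cg_n$, at most $CR^d$ indices have $v_k'<\lambda_k/2$. Take a large enough constant $t$. For each $|l|\le R$, at least $R^d$ indices with $|k|\le tR$ then satisfy both $v_k'\ge\lambda_k/2$ and $v_{l-k}'\ge\lambda_{l-k}/2$. Hence $(v'*v')_l\ge cR^{d-4s}=cg_n/n$. By \eqref{eq:Blower} and \eqref{eq:Bsmall}, $\|P_R(a-f_n)\|_2=\op(1)$, and the same holds with $f_0$ in place of $f_n$.

Now $\log a=u+\frac12\sum_kv_k$ and $\|u\|_\Pi^2\le CR^d=o(R^{2s})$. By \eqref{eq:totalvar} and Lemma~\ref{lem:stab} with $M=R$, we get $\|a-f_0\|_1=\op(1)$. Finally,
\[
\E_{\nu_n}\|e^\theta-a\|_1\le\|a\|_1\Bigl\{\exp\Bigl(\sum_kv_k\Bigr)-1\Bigr\}^{1/2}=\op(1),
\]
and Markov's inequality gives consistency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bounds follow from \eqref{eq:reduction} and Propositions~\ref{prop:stat} and~\ref{prop:spike}. For the lower bounds, take variational sequences with $\epsilon_n=1$.

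In $\G$, Theorem~\ref{thm:main}(ii) gives $\nu_n(A)\to1$ in probability for $A=\{\|e^\theta-f_0\|_1>\|f_0\|_1\}$. Theorem~\ref{thm:post} and \eqref{eq:RS} give $m_n(\G)+2\ge cr_n\nu_n(A)$ with probability tending to one.

In $\St$, the preceding proof gives $\|a-f_0\|_1=\op(1)$. So Proposition~\ref{prop:lower} gives $F_n(\nu_n)\ge cg_n$ with probability tending to one. By \eqref{eq:objective} and Lemma~\ref{lem:noise},
\[
m_n(\St)+1\ge F_n(\nu_n)/4-\Xi_n+\log Z_n ,
\]
and the last two terms are $\op(g_n)$ by Lemma~\ref{lem:noise} and \eqref{eq:evidence}.
\end{proof}

\end{document}
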